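# Polarimetric phase retrieval: a short proof of uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flamant, Usevich, Clausel and Brie proved that a bivariate signal is determined by its polarimetric Fourier intensities, up to a global phase, exactly when the polynomials of its two components share no root off the unit circle. This work proves their theorem in a few lines, for any number of components, without computing a greatest common divisor or solving a scalar spectral factorization problem. Every solution equals the signal times one rational function, and the root condition leaves that function no place for a pole. The same approach counts and lists the solutions when uniqueness fails. It also shows that the noiseless semidefinite relaxation is exact whenever the solution is unique.

## 1. Introduction

Fourier phase retrieval asks for a signal when only the modulus of its Fourier transform is known. In one dimension there are usually many answers, because any root of the signal polynomial can be reflected across the unit circle without changing the data. This observation goes back to Fejér [1], and Beinert and Plonka [2] give a full account of the resulting ambiguities.

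Polarized light has two components, and their interference removes most of these ambiguities. Uniqueness for coprime components appears in blind channel identification [3] and in vectorial phase retrieval [4]. The exact condition was found by Flamant, Usevich, Clausel and Brie [5, Theorem 2] for their *polarimetric phase retrieval* (PPR) model: common roots are harmless if and only if they all lie on the unit circle. The same authors later extended the theorem to any number of components [6, Theorem 25].

The two proofs of the full theorem known to us, in [5] and [6], share four steps:

1. Compute the greatest common divisor (GCD) of the measurement polynomials in terms of the GCD of the components.
2. Recover each coprime cofactor, up to its own constant, from further GCDs.
3. Solve the remaining scalar phase retrieval problem by counting root multiplicities.
4. Reconcile the constants.

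This work gives a proof that needs none of these steps. One column of the data shows that any solution is $f\mathbf X$, where $\mathbf X$ is the true signal and $f$ is a scalar rational function. The trace of the data excludes poles of $f$ on the circle, and the root condition excludes them elsewhere. Hence $f$ is constant. Beyond linear algebra and elementary facts on polynomials, only the fundamental theorem of algebra is used. We also recover the count and the expression of the solutions [5, Theorems 3 and 4], and determine exactly when the noiseless semidefinite relaxation succeeds.

The ingredients are classical. The necessity part is the usual root reflection, as in [1, 2, 5]. Comparing two spectral factors through their quotient is the standard way to prove that a minimum-phase factor is unique. The closest argument we know is that of Ephremidze and Lagvilava [7, Lemma 1 and Theorem 1], who treat factors of any rank and also use boundedness to exclude poles on the circle. They assume that both factors have full rank in the open disk, and they work with the quotient and its inverse. The argument below is one-sided: it needs no information on the roots of the competing solution, and it uses only boundedness of the quotient. This is why it also applies to the relaxation.

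Section 2 sets up the model and its polynomial form. Section 3 proves the uniqueness theorem and then describes all solutions. Section 4 treats the relaxation, Section 5 concludes, and the Appendix computes the constants in the explicit solutions.

## 2. Measurement model and polynomial formulation

### 2.1. General setting

Let $\mathbf x[0],\dots,\mathbf x[N-1]\in\mathbb C^K$ be a signal with $K$ components. The polarimetric case is $K=2$. We identify the signal with the vector polynomial
$$\mathbf X(z)=(X_1(z),\dots,X_K(z))^\top=\sum_{n=0}^{N-1}\mathbf x[n]z^n ,$$
and write $\mathcal P$ for the space of vector polynomials of degree at most $N-1$. Throughout, $\mathbf X\neq0$, although individual components may vanish. The unit circle is denoted by $\mathbb T$.

Given the frequencies $z_m=e^{-2\pi\jmath m/M}$, $0\le m<M$, and polarizers $\mathbf b_0,\dots,\mathbf b_{P-1}\in\mathbb C^K$, the measurements are $y_{m,p}=|\mathbf b_p^\top\mathbf X(z_m)|^2$. The problem is to
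$$\text{find }\mathbf Y\in\mathcal P\text{ such that }|\mathbf b_p^\top\mathbf Y(z_m)|^2=y_{m,p}\text{ for all }m,p.\tag{PPR}$$
As in [5], we assume that $M\ge 2N-1$ and that the matrices $\mathbf b_p\mathbf b_p^{\mathsf H}$ span the Hermitian matrices over $\mathbb R$. The solution is called *unique* if every solution is $c\mathbf X$ with $c\in\mathbb T$.

### 2.2. Relation with polynomial factorization

Define the conjugate reflection of $\mathbf X$ and the matrix of measurement polynomials by
$$\widetilde{\mathbf X}(z)=z^{N-1}\,\overline{\mathbf X(1/\bar z)}=\sum_{n=0}^{N-1}\overline{\mathbf x[N-1-n]}\,z^n,\qquad \boldsymbol\Gamma=\mathbf X\widetilde{\mathbf X}^\top.\tag{1}$$
The *polynomial autocorrelation factorization* problem of [5] is to
$$\text{find }\mathbf Y\in\mathcal P\text{ such that }\mathbf Y\widetilde{\mathbf Y}^\top=\boldsymbol\Gamma.\tag{PAF}$$
The following routine equivalence is in [5]. We include its proof to keep the paper self-contained.

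**Proposition 1.** *PPR and PAF have the same solutions, namely the $\mathbf Y\in\mathcal P$ such that*
$$\mathbf Y(z)\mathbf Y(z)^{\mathsf H}=\mathbf X(z)\mathbf X(z)^{\mathsf H}\quad\text{for all }z\in\mathbb T.\tag{2}$$

*Proof.* Let $\mathbf E(z)$ be the difference of the two sides of (2), a Hermitian matrix. PPR says that $\mathbf b_p^\top\mathbf E(z_m)\overline{\mathbf b_p}=0$ for all $m,p$. By the spanning assumption, this means that $\mathbf E(z_m)=0$ for all $m$. On $\mathbb T$, the function $z^{N-1}\mathbf E(z)$ equals the polynomial $\mathbf Y\widetilde{\mathbf Y}^\top-\boldsymbol\Gamma$, of degree at most $2N-2<M$. It therefore vanishes at all $z_m$ if and only if it vanishes identically. ∎

### 2.3. Roots, including the root at infinity

A *root* of $\mathbf X$ or of $\boldsymbol\Gamma$ is a common root of its entries. Following [5], $\infty$ is a root of $\mathbf X$ if $\deg\mathbf X<N-1$, and a root of $\boldsymbol\Gamma$ if $\deg\boldsymbol\Gamma<2N-2$. Thus the roots of $\boldsymbol\Gamma$ are, by definition of the GCD, those of $H=\gcd_{i,j}\Gamma_{ij}$.

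Put $\alpha^*=1/\bar\alpha$, with $0^*=\infty$ and $\infty^*=0$. By (1), $\alpha$ is a root of $\widetilde{\mathbf X}$ if and only if $\alpha^*$ is a root of $\mathbf X$. A point is *off* $\mathbb T$ if it lies in $(\mathbb C\cup\{\infty\})\setminus\mathbb T$. This is the meaning of "outside the unit circle" in [5].

## 3. Uniqueness and ambiguities

### 3.1. The uniqueness theorem

Call a rational function *all-pass* if it has modulus one, and in particular no pole, at every point of $\mathbb T$. Since $|1-\bar\alpha z|=|z-\alpha|$ on $\mathbb T$, the functions
$$\varphi_\alpha(z)=\frac{1-\bar\alpha z}{z-\alpha}\quad(\alpha\in\mathbb C\setminus\mathbb T),\qquad\varphi_\infty(z)=z$$
are all-pass. None of them is constant.

**Lemma 1.** *A polynomial $\mathbf Y\in\mathcal P$ is a solution if and only if $\mathbf Y=f\mathbf X$ with $f$ all-pass.*

*Proof.* If $\mathbf Y=f\mathbf X$ with $f$ all-pass, then (2) holds. Conversely, let $\mathbf Y$ be a solution. A nonzero column of $\boldsymbol\Gamma$ reads $\mathbf Y\widetilde Y_j=\mathbf X\widetilde X_j$, so $\mathbf Y=f\mathbf X$ with $f=\widetilde X_j/\widetilde Y_j$. The trace of (2) gives $|f|=1$ at all but finitely many points of $\mathbb T$. As $|f|$ tends to infinity at a pole, $f$ has no pole on $\mathbb T$, and $|f|=1$ on all of $\mathbb T$ by continuity. ∎

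**Theorem 1 (Uniqueness; [5, Theorem 2], [6, Theorem 25]).** *The following are equivalent:*

- *(a) PAF, or equivalently PPR, has a unique solution;*
- *(b) $X_1,\dots,X_K$ have no common root off $\mathbb T$;*
- *(c) $H=\gcd_{i,j}\Gamma_{ij}$ has no root off $\mathbb T$.*

*Proof.*

$\boxed{b\Rightarrow a}$ Let $\mathbf Y=f\mathbf X$ be a solution, with $f$ all-pass. A pole of $f$ in $\mathbb C$ would lie off $\mathbb T$ and would be a root of $\mathbf X=\mathbf Y/f$. So there is none, and $f$ is a polynomial. Since $\infty$ is not a root of $\mathbf X$, we have $\deg\mathbf X=N-1\ge\deg\mathbf Y$. Hence $f$ is a constant, of modulus one.

$\boxed{a\Rightarrow b}$ If $\mathbf X$ has a root $\alpha$ off $\mathbb T$, then $\varphi_\alpha\mathbf X\in\mathcal P$. This is a solution by Lemma 1, and it is not a constant multiple of $\mathbf X$.

$\boxed{b\Leftrightarrow c}$ The outer product $\boldsymbol\Gamma(\alpha)=\mathbf X(\alpha)\widetilde{\mathbf X}(\alpha)^\top$ vanishes if and only if one of its factors does. At $\infty$, the same applies to the coefficient $\mathbf x[N-1]\mathbf x[0]^{\mathsf H}$ of $z^{2N-2}$. So the roots of $\boldsymbol\Gamma$ are the roots $\alpha$ of $\mathbf X$ together with their reflections $\alpha^*$. Finally, $\alpha^*\in\mathbb T$ if and only if $\alpha\in\mathbb T$. ∎

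This completes the proof of the main theorem. The rest of the paper gives refinements and consequences.

**Remark 1 (Boundedness suffices).** To show that $f$ is constant, we used only that it has no pole on $\mathbb T$. Thus, under (b), every rational $f$ that is bounded on $\mathbb T$ and satisfies $f\mathbf X\in\mathcal P$ is constant.

**Remark 2 (Generic signals).** Let $K\ge2$ and fix $X_1$ of degree $N-1$. Condition (b) can fail only if $X_2$ vanishes at a root of $X_1$, which confines $X_2$ to finitely many hyperplanes. By Fubini's theorem, almost every signal is uniquely recoverable.

### 3.2. Counting and listing the solutions

Multiplicities are needed only for the count. For $\alpha\in\mathbb C$, let $m_{\mathbf Y}(\alpha)$ be the largest $k$ such that $(z-\alpha)^k$ divides every entry of $\mathbf Y$, and put $m_{\mathbf Y}(\infty)=N-1-\deg\mathbf Y$. Define $m_{\boldsymbol\Gamma}$ in the same way, with $2N-2$ in place of $N-1$. It gives the multiplicities of the roots of $H$.

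Every solution $\mathbf Y$ satisfies
$$m_{\boldsymbol\Gamma}(\alpha)=m_{\mathbf Y}(\alpha)+m_{\widetilde{\mathbf Y}}(\alpha)=m_{\mathbf Y}(\alpha)+m_{\mathbf Y}(\alpha^*).\tag{3}$$
The first equality holds because the first nonzero Taylor coefficients of $\mathbf Y$ and $\widetilde{\mathbf Y}$ at $\alpha$ have a nonzero outer product. At $\infty$, use the leading coefficients. The second holds because conjugate reflection turns a factor $z-\beta$ into $1-\bar\beta z$ and exchanges vanishing low-order and high-order coefficients.

By (3), the roots of $H$ off $\mathbb T$ form distinct pairs $(\delta_1,\delta_1^*),\dots,(\delta_r,\delta_r^*)$ with $|\delta_i|<1$. Both members of the $i$-th pair have the same multiplicity $\mu_i$.

**Theorem 2 (Number of solutions; [5, Theorem 3]).** *Up to a global phase, there are exactly $\prod_{i=1}^r(\mu_i+1)$ solutions. They are*
$$\mathbf Y_{\boldsymbol\ell}=\Big(\prod_{i=1}^r\varphi_{\delta_i}^{\,m_{\mathbf X}(\delta_i)-\ell_i}\Big)\mathbf X,\qquad \ell_i\in\{0,\dots,\mu_i\}.\tag{4}$$

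*Proof.* On $\mathbb C\cup\{\infty\}$, the function $\varphi_{\delta_i}$ has a simple pole at $\delta_i$, a simple zero at $\delta_i^*$, and no other zero or pole. By (3), the multiplier in (4) therefore changes the multiplicities at $\delta_i$ and $\delta_i^*$ to $\ell_i$ and $\mu_i-\ell_i$, and changes no others. These numbers are nonnegative, so $\mathbf Y_{\boldsymbol\ell}\in\mathcal P$, and $\mathbf Y_{\boldsymbol\ell}$ is a solution by Lemma 1. Different $\boldsymbol\ell$ give different multiplicities, hence non-proportional solutions.

Conversely, let $\mathbf Y$ be a solution and put $\ell_i=m_{\mathbf Y}(\delta_i)$. By (3), $0\le\ell_i\le\mu_i$, and $\mathbf Y$ has the same multiplicity as $\mathbf Y_{\boldsymbol\ell}$ at every point off $\mathbb T$. By Lemma 1, $\mathbf Y=f\mathbf Y_{\boldsymbol\ell}$ with $f$ all-pass. Then $f$ has no zero or pole, on $\mathbb T$ or off it, so it is constant. ∎

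**Example 1.** Let $N=3$ and $\mathbf X=(z-\alpha)(1,z)^\top$ with $\alpha\in\mathbb C$. If $|\alpha|=1$, the solution is unique although the components are not coprime. Otherwise there is exactly one further solution up to phase, namely $(1-\bar\alpha z)(1,z)^\top$. For $\alpha=0$ it is a time shift of $\mathbf X$.

Formula (4) holds for every nonzero signal. For $K=2$, it yields the expression in terms of roots given in [5, Theorem 4]. That expression divides by the moduli of the roots of each component, so we state it when these roots are finite and nonzero.

**Corollary 1 (Solutions in terms of roots).** *Let $K=2$ and $x_i[0]\,x_i[N-1]\ne0$ for $i=1,2$. Write $X_i=QR_i$, where $Q=\gcd(X_1,X_2)$ has degree $D$. Let $\alpha_{ik}$ be the roots of $R_i$, and let $\gamma_{ij}$ be the coefficient of $z^{2N-2}$ in $\Gamma_{ij}$. Counted with multiplicity, the roots of $H$ form $D$ pairs $(\delta,\delta^*)$. The solutions are exactly*
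$$Y_1=e^{\jmath\theta}\sqrt{\frac{|\gamma_{11}|}{|P_1(0)|}}\;P_1,\qquad Y_2=e^{\jmath(\theta-\Delta)}\sqrt{\frac{|\gamma_{22}|}{|P_2(0)|}}\;P_2,\qquad\theta\in\mathbb R,$$
*where*
$$P_i(z)=\prod_{k=1}^D(z-\beta_k)\prod_{k=1}^{N-1-D}(z-\alpha_{ik}),\qquad\Delta=\arg\gamma_{12}+\arg P_2(0),$$
*and $\beta_k$ is either member of the $k$-th pair.*

The proof is in the Appendix.

## 4. Solving PPR: exactness of the semidefinite relaxation

Stack the coefficients of $\mathbf X$ in a vector $\boldsymbol\xi\in\mathbb C^{KN}$. Let $\mathbf c_{m,p}^{\mathsf H}$ be the linear form that sends the coefficient vector of $\mathbf Y\in\mathcal P$ to $\mathbf b_p^\top\mathbf Y(z_m)$. Without noise or regularization, the relaxation in [5, Section 5.1] is to
$$\text{find }\boldsymbol\Xi\succeq0\text{ such that }\mathbf c_{m,p}^{\mathsf H}\boldsymbol\Xi\,\mathbf c_{m,p}=y_{m,p}\text{ for all }m,p.\tag{SDP}$$

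Working with the equivalent correlation data, Jaganathan and Hassibi [8, Theorem III.1] proved exactness for almost all coprime pairs, using a dual certificate built from a Sylvester matrix. Walk, Jung, Pfander and Hassibi [9, Theorem 1] covered all coprime pairs with nonzero end coefficients. Remark 1 gives the exact condition, which allows common roots on $\mathbb T$. Identity (6) below is a pointwise form of the certificate in [8].

**Proposition 2.** *The matrix $\boldsymbol\xi\boldsymbol\xi^{\mathsf H}$ is the only solution of SDP if and only if PPR has a unique solution.*

*Proof.* A solution of PPR that is not a phase multiple of $\mathbf X$ gives a second rank-one solution of SDP.

Conversely, suppose that PPR has a unique solution, so that (b) holds. Write a solution of SDP as $\boldsymbol\Xi=\sum_l\boldsymbol\eta_l\boldsymbol\eta_l^{\mathsf H}$, and let $\mathbf Y^{(l)}\in\mathcal P$ have coefficient vector $\boldsymbol\eta_l$. The proof of Proposition 1 applies unchanged to a sum of outer products and gives
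$$\sum_l\mathbf Y^{(l)}(z)\mathbf Y^{(l)}(z)^{\mathsf H}=\mathbf X(z)\mathbf X(z)^{\mathsf H}\quad\text{on }\mathbb T.\tag{5}$$
Fix $j$ with $X_j\neq0$. For each $i$, put $\mathbf w=X_j(z)\mathbf e_i-X_i(z)\mathbf e_j$, so that $\mathbf w^\top\mathbf X(z)=0$. Multiplying (5) by $\mathbf w^\top$ on the left and by $\overline{\mathbf w}$ on the right yields
$$\sum_l\big|X_jY_i^{(l)}-X_iY_j^{(l)}\big|^2=0\quad\text{on }\mathbb T.\tag{6}$$
Hence $\mathbf Y^{(l)}=f_l\mathbf X$ with $f_l=Y^{(l)}_j/X_j$. The trace of (5) gives $\sum_l|f_l|^2=1$ at all but finitely many points of $\mathbb T$. Each $f_l$ is thus bounded on $\mathbb T$, and is constant by Remark 1. Therefore $\boldsymbol\Xi=\sum_l|f_l|^2\,\boldsymbol\xi\boldsymbol\xi^{\mathsf H}=\boldsymbol\xi\boldsymbol\xi^{\mathsf H}$. ∎

## 5. Conclusion

Two signals with the same polarimetric data differ by one scalar all-pass function, whose poles must be cancelled by common roots off the unit circle. This gives the uniqueness theorem of [5] directly, and tracking multiplicities gives all solutions. Because boundedness of the multiplier is enough, the same root condition also characterizes exactness of the noiseless semidefinite relaxation. The argument does not give stability bounds for noisy data.

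## Appendix. Proof of Corollary 1

By (3) applied to $\mathbf X$, the roots of $H$ are the $D$ roots of $Q$ and their reflections. They are finite and nonzero by hypothesis. Among these $D$ pairs, $\{\delta_i,\delta_i^*\}$ occurs $\mu_i$ times, and each remaining pair is a repeated point of $\mathbb T$.

If $f$ is the multiplier in (4), then $\mathbf Y_{\boldsymbol\ell}=fQ\,(R_1,R_2)^\top$. The polynomial $fQ$ keeps the roots of $Q$ on $\mathbb T$, and has the roots $\delta_i$ and $\delta_i^*$ with multiplicities $\ell_i$ and $\mu_i-\ell_i$. As $\boldsymbol\ell$ varies, its roots run through all selections $\beta_1,\dots,\beta_D$. So every solution has the form $Y_i=\lambda_iP_i$, and every selection occurs.

Comparing the coefficients of $z^{2N-2}$ in $\Gamma_{ij}=Y_i\widetilde Y_j$ gives
$$\gamma_{ij}=\lambda_i\,\overline{\lambda_jP_j(0)}.$$
Hence $|\lambda_i|^2=|\gamma_{ii}|/|P_i(0)|$ and $\arg\lambda_1-\arg\lambda_2=\Delta$ modulo $2\pi$. The global phase $\theta=\arg\lambda_1$ is free. ∎

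The sign of $\Delta$ agrees with the computation in [5, Appendix C]. The statement of [5, Theorem 4] prints the opposite sign.
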